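\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Short Proofs for Incentive Compatible Queues Without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that favors short jobs gives users a reason to understate their job
sizes. Grosof and Mitzenmacher proposed two policies, MeasuredTrust and
BlindTrust, that respond by sending an overrunning job to the lowest priority
with probability $b$. Their setting is a stable M/G/1 queue with finitely many
job sizes and noisy user estimates.

We give short proofs of their results in this setting. Their main structural
theorem says that the values of $b$ making MeasuredTrust incentive compatible
form an interval, possibly empty. We deduce it from two algebraic identities and
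one derivative estimate. The same proof covers BlindTrust, for which they left
the question open, and it accommodates a correction to their response time
formula. A perturbation argument then shows that, when every size has positive
probability, the MeasuredTrust interval tends to $[0,1]$ as the noise vanishes.
\end{abstract}

\section{Introduction}

Users of a shared computer often know roughly how long their jobs will run, and
a scheduler would like to use this knowledge. If overrunning an estimate costs
nothing, users will report too little. If it costs too much, they will pad their
reports to protect themselves from honest mistakes.

Grosof and Mitzenmacher \cite{GM} study this tension in a stable M/G/1 queue with
finitely many job sizes, where an overrun is punished with probability $b$. They
give three results. For both of their policies, the incentive compatible values
of $b$ can be computed in polynomial time. For MeasuredTrust these values form an
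interval. Finally, if every size has positive probability, that interval tends to
$[0,1]$ as estimates become exact.

The interval theorem is the delicate one, because $b$ affects both a user's own
risk and the congestion caused by everyone else. The proof in \cite{GM} compares
the derivatives in $b$ of the response times under two declarations. It expands
these derivatives term by term, reduces the hardest case to adjacent
declarations, and treats queueing time and residence time separately.

Our proof uses the fact that only the \emph{sign} of a response time difference
matters. We multiply the difference between declarations $k<\ell$ by the fraction
of time the server is not working on classes below $\ell$. The result is built
from two kinds of terms, and each is monotone in $b$. For the first kind this is
visible without differentiating, and for the second it takes a single derivative.
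The two policies need no separate treatment. For the small noise theorem, we
replace the case analysis of the benefit and harm of lying in \cite{GM} by a
calculation at zero noise and Lipschitz continuity.

The multiplier also repairs a gap. The formula in \cite{GM} for a punished job
has an incorrect denominator, and once it is corrected the unweighted derivative
inequality used there can fail (Section~\ref{sec:correction}). Our proofs hold
for both the corrected and the printed formula.

Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states
the theorems. We derive the response times in Section~\ref{sec:formulas} and
prove the theorems in Section~\ref{sec:proofs}. No lemma of \cite{GM} is assumed.

\section{Related Work}

\subsection{Incentives and estimates}

The closest work is \cite{GM}. The model, the policies and the three theorems are
theirs, apart from the BlindTrust case of Theorem~\ref{thm:interval}. We also keep
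their device of tossing the punishment coin on arrival, and their plan of showing
that each incentive constraint cuts out an interval. Our proof of
Theorem~\ref{thm:alg} is essentially theirs and is included for completeness. We
know of no other proofs of these theorems, and of no earlier resolution of the
BlindTrust question.

Feige and Tennenholtz \cite{FT} study scheduling for agents unsure of their own
job lengths, in a different model. Mitzenmacher and Shahout \cite{MS} survey
queueing with predicted sizes.

\subsection{Single crossing}

A sum of functions that each change sign once may change sign many times. Quah
and Strulovici \cite{QS} characterize when the single crossing property survives
aggregation. We use only an elementary device in this spirit: one positive
multiplier that makes all the summands monotone.

\subsection{Queueing background}

Both policies fall within the SOAP framework of Scully, Harchol-Balter and
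Scheller-Wolf \cite{SOAP}, on which \cite{GM} relies. Our
Lemma~\ref{lem:response} is a special case of their Theorem~5.5. We derive it by
the usual tagged job argument from two textbook facts \cite{HB}. Consider an
M/G/1 queue with arrival rate $\lambda$ and bounded service time $X\ge0$, where
$\lambda E[X]<1$.
\begin{itemize}
\item[(Q1)] In steady state, an arrival finds mean workload
$\lambda E[X^2]/(2(1-\lambda E[X]))$.
\item[(Q2)] A busy period started by an amount of work $A$, independent of later
arrivals, has mean $E[A]/(1-\lambda E[X])$.
\end{itemize}

\section{Definitions and Notation}
\label{sec:model}

The possible sizes are $0<z_1<\dots<z_n$, and we put $z_0=0$. Jobs arrive at a
single server as a Poisson process of rate $\lambda>0$. Independently of other
jobs, a job has true size $z_i$ and internal estimate $z_j$ with probability
$M_{ij}$. We write $S$ for the true size and $p_i=P(S=z_i)=\sum_j M_{ij}$.
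Throughout, $\rho=\lambda E[S]<1$. A user sees only $j$ and declares an index
$k$. The user is \emph{honest} if $k=j$.

There are $n+1$ priority classes. The server works on the lowest numbered
nonempty class, preempting without loss of work and breaking ties by time of
arrival to the system. A job's \emph{age} is the service it has received. On
arrival, each job is independently \emph{flagged} with probability $b\in[0,1]$,
unknown to its user. A job declaring $k$ is in class $k$ at ages below $z_k$. If
it is still present at an age $t\ge z_k$, its class is
\begin{itemize}
\item $n+1$, if it is flagged (it is then \emph{punished});
\item the $c$ with $z_{c-1}\le t<z_c$, if it is unflagged and the policy is
\emph{MeasuredTrust};
\item $k$, if it is unflagged and the policy is \emph{BlindTrust}.
\end{itemize}
In particular, a job's class never decreases.

Let $U_{ik}$ be the mean response time of a job of size $z_i$ that declares $k$
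and arrives to the stationary system, all other users being honest. Put
\[
\Delta_{jk}=\sum_i M_{ij}\,(U_{ik}-U_{ij}).
\]
This is the probability of internal estimate $j$, times the expected delay that
such a user adds by declaring $k$ instead of $j$.

\begin{definition}
A policy is \emph{incentive compatible} if $\Delta_{jk}\ge0$ for all $j,k$. It is
\emph{socially beneficial}, relative to a baseline policy with mean response time
$\tau$, if $\sum_{i,j}M_{ij}U_{ij}\le\tau$.
\end{definition}

\section{Results}
\label{sec:results}

The numbering follows \cite{GM}.

\begin{theorem}[Algorithm]
\label{thm:alg}
Given rational $z_1,\dots,z_n$, $M$, $\lambda$ and $\tau$, one can find in
polynomial time the set of $b$ for which MeasuredTrust is incentive compatible
and socially beneficial. The same holds for BlindTrust.
\end{theorem}

The main theorem needs no assumption on the accuracy of the estimates.

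\begin{theorem}[Single Interval]
\label{thm:interval}
For any $M$ and $\lambda$ with $\rho<1$, the values of $b$ for which MeasuredTrust
is incentive compatible form a closed interval, possibly empty. The same holds
for BlindTrust.
\end{theorem}

For the last theorem, let $D_S=\operatorname{diag}(p_1,\dots,p_n)$ be the matrix of
exact estimates, and let $\|\cdot\|_\infty$ denote the largest absolute entry. We
assume that every listed size occurs, as does the proof in \cite{GM}.

\begin{theorem}[Small Noise]
\label{thm:noise}
Fix $\lambda$, the sizes, and a size distribution with $\rho<1$ and all $p_i>0$.
There is a constant $C>0$ with the following property. If $M$ has row sums $p_i$
and $\|M-D_S\|_\infty\le\epsilon\le1/C$, then MeasuredTrust is incentive
compatible for all $b\in[C\epsilon,1]$. Thus its interval is nonempty for small
$\epsilon$ and tends to $[0,1]$ as $\epsilon\to0$.
\end{theorem}

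\section{Formulas}
\label{sec:formulas}

\subsection{Response times}

Fix either policy. Let $S_{\le\ell}$ be the service that a random honest job
receives in classes $1,\dots,\ell$, so $S_{\le0}=0$ and $S_{\le n+1}=S$. Define
\[
u_\ell=1-\lambda E[S_{\le\ell}],\qquad
m_\ell=\frac\lambda2E[S_{\le\ell}^2],\qquad
W_\ell=\frac{m_\ell}{u_\ell},\qquad
F_\ell(z)=\frac{z+W_\ell}{u_{\ell-1}},
\]
the last for $\ell\ge1$. As $\ell$ grows, $u_\ell$ falls from $1$ to $1-\rho$,
while $m_\ell$ and $W_\ell$ rise, all weakly.

\begin{lemma}
\label{lem:response}
A job of size $z$ that finishes in class $\ell$ has mean response time
$F_\ell(z)$.
\end{lemma}

\begin{proof}
Tag the job. Call \emph{relevant} its own work, the work of earlier arrivals in
classes $\le\ell$, and the work of later arrivals in classes $<\ell$. While the
tagged job is present, its class is at most $\ell$, so only relevant work is
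served. Since classes never decrease, any other job with relevant work left has
priority over the tagged job's last stretch of service. The response time is
therefore a busy period of relevant work.

Work in classes $\le\ell$ preempts all other work, so it evolves as the workload
of an M/G/1 queue with service time $S_{\le\ell}$. By (Q1), the busy period starts
with mean work $z+W_\ell$. Each later arrival adds a copy of $S_{\le\ell-1}$, and
(Q2) gives the claim.
\end{proof}

Conditioning on the tagged job's flag, we obtain
\begin{equation}
\label{eq:U}
U_{ik}=\begin{cases}
F_k(z_i) & i\le k,\\
bF_{n+1}(z_i)+(1-b)F_i(z_i) & i>k,\ \text{MeasuredTrust},\\
bF_{n+1}(z_i)+(1-b)F_k(z_i) & i>k,\ \text{BlindTrust}.
\end{cases}
\end{equation}

\subsection{Dependence on the punishment probability}

Flagging a job only removes work from the classes $c\le n$. For an honest job of
size $z_i$ and estimate $z_j$, the ages removed from class $c$ form an interval
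$I_c$. Under MeasuredTrust, $I_c=[z_{c-1},z_c)$ if $j<c\le i$. Under BlindTrust,
$I_c=[z_c,z_i)$ if $j=c<i$. Otherwise $I_c$ is empty. Averaging over $(i,j)$, put
\[
\beta_c=\lambda E\Big[\int_{I_c}dt\Big],\qquad
\mu_c=\lambda E\Big[\int_{I_c}t\,dt\Big].
\]
A nonempty $I_c$ has midpoint at least $(z_{c-1}+z_c)/2$, so
\begin{equation}
\label{eq:mid}
2\mu_c\ge(z_{c-1}+z_c)\beta_c\ge0 .
\end{equation}
Now $S_{\le\ell}$ and $S_{\le\ell}^2/2$ are the integrals of $1$ and $t$ over the
ages spent in classes $\le\ell$. Hence, for $0\le\ell\le n$, both $u_\ell$ and
$m_\ell$ are affine in $b$, with derivatives
\begin{equation}
\label{eq:slopes}
u_\ell'=\sum_{c\le\ell}\beta_c,\qquad m_\ell'=-\sum_{c\le\ell}\mu_c .
\end{equation}
The quantities $u_{n+1}$ and $m_{n+1}$ do not depend on $b$. They equal $u_n$ and
$m_n$ at $b=0$, where nobody is punished.

\section{Proofs of results}
\label{sec:proofs}

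\subsection{Proof of Theorem 1}

We use exact real root isolation \cite[Chapter~10]{BPR}. Given a list of
univariate polynomials by their rational coefficients, one can in polynomial time
isolate and order the real roots of the nonzero ones, and find the sign of each
polynomial at and between these roots.

\begin{proof}
The product $P=u_1\cdots u_n$ is positive on $[0,1]$. By \eqref{eq:U} and
\eqref{eq:slopes}, each $PU_{ik}$ is a polynomial in $b$ of degree at most $n+1$,
computable in polynomial time. After multiplication by $P$, incentive
compatibility and social benefit become $O(n^2)$ polynomial inequalities. Root
isolation gives their common solution set in $[0,1]$, as a finite union of
intervals with algebraic endpoints.
\end{proof}

\subsection{Proof of Theorem 2}

We need two monotonicity statements with the same multiplier $u_{\ell-1}$. The
first concerns the gain from finishing in a better class.

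\begin{lemma}
\label{lem:gain}
For $1\le h\le\ell\le n$ and $z\ge0$, the function
$u_{\ell-1}\,(F_\ell(z)-F_h(z))$ is nonincreasing in $b$.
\end{lemma}

\begin{proof}
The definitions give
\begin{align*}
W_\ell-W_h&=\big[(m_\ell-m_h)+(u_h-u_\ell)W_h\big]/u_\ell,\\
u_{\ell-1}\,(F_\ell(z)-F_h(z))&=(W_\ell-W_h)+(u_{h-1}-u_{\ell-1})F_h(z).
\end{align*}
By \eqref{eq:slopes}, each of $m_\ell-m_h$, $u_h-u_\ell$, $u_{h-1}-u_{\ell-1}$,
$1/u_\ell$, $W_h$ and $F_h(z)$ is nonnegative and nonincreasing in $b$. Sums and
products keep these two properties.
\end{proof}

The second concerns the expected loss from punishment.

\begin{lemma}
\label{lem:loss}
For $1\le\ell\le n$ and $0\le z\le z_\ell$, the function
$g=u_{\ell-1}\,b\,(F_{n+1}(z)-F_\ell(z))$ is nondecreasing in $b$.
\end{lemma}

\begin{proof}
Write $u=u_n$, $v=u_{\ell-1}$ and $x=v/u\ge1$, and denote the constants $u_{n+1}$
and $m_{n+1}$ by $a$ and $m$. Then
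\[
u=a+bu',\qquad m-m_n=b\sum_{c\le n}\mu_c,\qquad
g=\Big(z+\frac ma\Big)\frac bu\,v-bz-bW_\ell .
\]
Since $(b/u)'=a/u^2$,
\[
ug'=(za+m)x+\Big(z+\frac ma\Big)bv'-zu-uW_\ell-buW_\ell' .
\]
We have $v'\ge0$ and $uW_\ell\le uW_n=m_n$. By \eqref{eq:slopes}, also
$-W_\ell'\ge-m_\ell'/u_\ell\ge\mu_\ell/v$. Therefore
\[
ug'\ge z(a+bv'-u)+\Big(mx+\frac{b\mu_\ell}{x}\Big)-m_n .
\]
The first term equals $-zb(u'-v')=-zb\sum_{c=\ell}^n\beta_c$. The second is at
least $m+b\mu_\ell$, because $x\ge1$ and $m\ge b\mu_\ell$. Substituting for
$m-m_n$ and discarding the $\mu_c$ with $c<\ell$, we get
\[
ug'\ge b\Big[(2\mu_\ell-z\beta_\ell)+\sum_{c=\ell+1}^n(\mu_c-z\beta_c)\Big].
\]
As $z\le z_\ell$, each term in parentheses is nonnegative by \eqref{eq:mid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Fix declarations $k<\ell$ and a true size $z_i$. Let $h=\min(i,\ell)$ for
MeasuredTrust and $h=k$ for BlindTrust. With every $F$ evaluated at $z_i$,
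formula \eqref{eq:U} gives
\[
U_{ik}-U_{i\ell}=\begin{cases}
-(F_\ell-F_k) & i\le k,\\
b(F_{n+1}-F_\ell)-(1-b)(F_\ell-F_h) & k<i\le\ell,\\
-(1-b)(F_\ell-F_h) & i>\ell.
\end{cases}
\]
Since $F_\ell\ge F_h$, Lemmas~\ref{lem:gain} and~\ref{lem:loss} show that
$u_{\ell-1}(U_{ik}-U_{i\ell})$ is nondecreasing in $b$ in every case.

Sum over $i$, first with weights $M_{i\ell}$ and then with weights $M_{ik}$. We
find that $u_{\ell-1}\Delta_{\ell k}$ is nondecreasing and
$u_{\ell-1}\Delta_{k\ell}$ is nonincreasing. Both are continuous, and
$u_{\ell-1}>0$. So each incentive constraint holds on a closed interval, possibly
empty, and the same is true of their intersection.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
First let $M=D_S$. No honest job overruns, so the $F_\ell$ do not depend on $b$.
For $\ell\le n$ we have $u_{\ell-1}-u_\ell=\lambda p_\ell z_\ell>0$, and hence
$F_1(z)<\dots<F_{n+1}(z)$ for $z>0$. By \eqref{eq:U},
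\[
\Delta_{jk}(D_S,b)=\begin{cases}
p_j\,(F_k(z_j)-F_j(z_j)) & k>j,\\
b\,p_j\,(F_{n+1}(z_j)-F_j(z_j)) & k<j.
\end{cases}
\]
Both are at least $\eta b$, where
$\eta=\min_j p_j\,(F_{j+1}(z_j)-F_j(z_j))>0$.

Now let $M$ range over the nonnegative matrices with row sums $p_i$, and $b$ over
$[0,1]$. On this compact convex set each $\Delta_{jk}$ is a rational function of
$(M,b)$ whose denominator is a product of factors $u_\ell\ge1-\rho$. These
functions therefore have a common Lipschitz constant $L>0$. If
$\|M-D_S\|_\infty\le\epsilon$, then $\Delta_{jk}(M,b)\ge\eta b-L\epsilon$ for all
$j\ne k$. Take $C=L/\eta$.
\end{proof}

\section{The Formula for Punished Jobs}
\label{sec:correction}

This section compares our formulas with those of \cite{GM}. The proofs above do
not depend on it.

Lemmas~1 and~2 of \cite{GM} give a punished job of size $z$ the residence time
term $z/(1-\rho)$. Our Lemma~\ref{lem:response} gives $z/u_n$, as does the general
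formula (1) of \cite{GM}. The reason is that a later arrival stops delaying the
tagged job once it is itself punished.

The difference matters. The proof in \cite{GM} rests on $U_{ik}-U_{i\ell}$ being
nondecreasing in $b$ for $k<\ell$, and this can fail. Take MeasuredTrust with
sizes $1,2,y$ and $\lambda=0.48$. Let every honest job have size $2$, with
estimate $1$ or $y$ equally likely. Then $u_2=0.52+0.24b$ and $u_3=0.04+0.24b$,
and
\[
U_{32}-U_{33}=y\Big(\frac b{u_3}-\frac b{u_2}\Big)
+(\text{a function of $b$ that does not involve $y$}).
\]
At $b=1$ the coefficient of $y$ has derivative $0.04/0.28^2-0.52/0.76^2<0$. So
for large $y$ the whole derivative is negative. It stays negative under a small
perturbation that makes every entry of $M$ positive.

All three theorems also hold with the printed formula. That formula adds
$z\,(1/(1-\rho)-1/u_n)$ to $F_{n+1}(z)$. The added term is nonnegative and
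nondecreasing in $b$, so Lemma~\ref{lem:loss} remains true. The term vanishes at
$M=D_S$ and introduces no new denominator, so the proofs of
Theorems~\ref{thm:alg} and~\ref{thm:noise} are unchanged.

\section{Conclusion}

The interval theorem uses two features of punishment: it only removes work from
the ordinary classes, and the removed work is old enough to satisfy
\eqref{eq:mid}. MeasuredTrust and BlindTrust share both features, which is why one
proof serves for the two. We have not treated continuous size distributions or
multiple servers, two directions raised in \cite{GM}.

\end{document}
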